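\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\T}{\mathrm{T}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}

\title{A short proof of two transformations of the T-congruence Sylvester equation in the reciprocal free case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Satake et al.\ proved that the real matrix equation $AX+X^{\T}B=C$, with possibly rectangular coefficients, is equivalent to a generalized Sylvester equation in two situations: when $B^{\T}=SA$, and when $AD=I$ and $S=B^{\T}D$. In both, no two eigenvalues of $S$, equal or distinct, may have product~$1$. Their proofs vectorize the equation and study the spectra of two matrices built from Kronecker products and permutations. This note proves both theorems under the same assumptions and without these tools. Each theorem follows from one matrix identity and a common lemma, whose proof needs only the existence of a complex eigenvector.
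\end{abstract}

\section{Introduction}

Let $A\in\bR^{m\times n}$, $B\in\bR^{n\times m}$, and $C\in\bR^{m\times m}$. The subject of this note is the T-congruence Sylvester equation
\begin{equation}\label{eq:T}
  AX+X^{\T}B=C
\end{equation}
in the unknown $X\in\bR^{n\times m}$. Much of the interest in it comes from palindromic eigenvalue problems~\cite{byers,kressner}. As in those papers, a set $\Lambda\subset\bC$ is called \emph{reciprocal free} if $\lambda\mu\neq1$ for all $\lambda,\mu\in\Lambda$, including $\lambda=\mu$.

Removing $X^{\T}$ from~\eqref{eq:T} makes the theory and the solvers of more familiar equations available. For square matrices, Oozawa et al.\ obtained the following reduction.

\begin{theorem}[{\cite{oozawa}, in the form given in~\cite[Theorem~1]{satake}}]\label{thm:square}
Suppose that $m=n$, that $A$ is invertible, and that $S:=B^{\T}A^{-1}$ has reciprocal free spectrum. Then $X$ solves~\eqref{eq:T} if and only if $U:=AX$ solves the Lyapunov equation $U-SUS^{\T}=C-(SC)^{\T}$.
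\end{theorem}

Satake et al.~\cite{satake} then found two transformations for rectangular matrices, stated below as Theorems~\ref{thm:over} and~\ref{thm:under}. They write~\eqref{eq:T} as a system of $m^2$ scalar equations, using the vec operator, Kronecker products, and the permutation matrices that represent transposition. They multiply its coefficient matrix by a matrix of order $m^2$ in one case and $mn$ in the other, and prove each multiplier nonsingular from the formula for the eigenvalues of a Kronecker product. The second case also requires comparing the spectra of $B^{\T}D$ and $DB^{\T}$, where $D$ is a right inverse of $A$.

The purpose of this note is to give a simpler, self-contained proof. Both theorems come down to the same fact: if the spectrum of $S$ is reciprocal free, then $Z=SZ^{\T}$ forces $Z=0$. To prove this, one need not determine the spectrum of any larger matrix. A single eigenvector of the map $W\mapsto SW$, chosen in a suitable subspace, exhibits an eigenvalue of $S$ in its columns and the reciprocal eigenvalue in its rows.

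The argument has the following debts to earlier work. The maps $R\mapsto R-R^{\T}S^{\T}$ and $Y\mapsto Y-DY^{\T}B$ used below are the two multipliers of~\cite{satake}, acting on matrices instead of vectors. For square coefficients, Chiang~\cite[Section~2]{chiang} eliminated $X^{\T}$ by combining~\eqref{eq:T} with its transpose, and so derived a generalized Sylvester equation as a necessary condition. The statement of our lemma is a special case of a result of Zhou, Lam, and Duan~\cite[Theorem~1]{zhou}. They too pass to a Stein equation, which they then treat by Kronecker products. We use instead the classical device for finding a common eigenvector of commuting operators (see, e.g.,~\cite[Section~1.3]{horn}). The contribution here is only the shorter route to the two theorems, and none of these earlier results is assumed.\footnote{The conjugate transpose version of~\eqref{eq:T} is the subject of the sequel~\cite{sequel}. We have not been able to consult its text, and our comparison of proofs does not cover it.}

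Section~2 proves the lemma. Section~3 deduces the two theorems and their square cases, and Section~4 compares the argument with the original one.

In what follows, $\Lambda(S)$ is the set of complex eigenvalues of $S$, and $I_m$ is the identity matrix of order $m$. The superscript $\T$ means transposition without conjugation, even for complex matrices.

\section{Preliminaries}

The spectral assumption is used only through the following lemma.

\begin{lemma}\label{lem:key}
Let $S,Z\in\bR^{m\times m}$, with $\Lambda(S)$ reciprocal free. If $Z=SZ^{\T}$, then $Z=0$.
\end{lemma}

\begin{proof}
Since $Z=S(SZ^{\T})^{\T}=SZS^{\T}$, the matrix $Z$ lies in the finite-dimensional complex vector space
\[
  \mathcal{W}:=\{W\in\bC^{m\times m} : W=SWS^{\T}\}.
\]
The linear map $W\mapsto SW$ sends $\mathcal{W}$ into itself, because $W=SWS^{\T}$ gives $SW=S(SW)S^{\T}$. If $Z\neq0$, then $\mathcal{W}\neq\{0\}$, so this map has an eigenvector $W\in\mathcal{W}\setminus\{0\}$, say with eigenvalue $\lambda$. Now $W=SWS^{\T}=\lambda WS^{\T}$. Hence $\lambda\neq0$, and transposing gives the second of the equalities
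\[
  SW=\lambda W,\qquad SW^{\T}=\lambda^{-1}W^{\T}.
\]
Both $W$ and $W^{\T}$ have a nonzero column, so both $\lambda$ and $\lambda^{-1}$ belong to $\Lambda(S)$. This is a contradiction.
\end{proof}

\section{Main results}

The first transformation changes the equation and keeps the unknown. The second changes the unknown and keeps the right-hand side. The headings name the cases for which they are intended, but neither inequality is used in the proofs.

\subsection{The case $m\geq n$}

Here Lemma~\ref{lem:key} is applied to the transposed residual of~\eqref{eq:T}.

\begin{theorem}[{\cite[Theorem~6]{satake}}]\label{thm:over}
Let $A$, $B$, $C$ be as in~\eqref{eq:T}. Suppose that $B^{\T}=SA$ for some $S\in\bR^{m\times m}$ with $\Lambda(S)$ reciprocal free. Then $X\in\bR^{n\times m}$ solves~\eqref{eq:T} if and only if it solves
\begin{equation}\label{eq:over}
  AX-B^{\T}XS^{\T}=C-(SC)^{\T}.
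\end{equation}
\end{theorem}

\begin{proof}
Put $R:=AX+X^{\T}B-C$. As $A^{\T}S^{\T}=B$, we have $R^{\T}S^{\T}=X^{\T}B+B^{\T}XS^{\T}-(SC)^{\T}$, and so
\[
  R-R^{\T}S^{\T}=AX-B^{\T}XS^{\T}-C+(SC)^{\T}.
\]
Thus~\eqref{eq:over} says that $R=R^{\T}S^{\T}$, that is, $R^{\T}=SR$. By Lemma~\ref{lem:key} with $Z=R^{\T}$, this holds exactly when $R=0$, which is~\eqref{eq:T}.
\end{proof}

As observed in~\cite{satake}, if $A$ has rank $n$, then $S=B^{\T}(A^{\T}A)^{-1}A^{\T}$ satisfies $B^{\T}=SA$, and it may be used whenever its spectrum is reciprocal free. For square invertible $A$, substituting $B^{\T}X=S(AX)$ in~\eqref{eq:over} gives Theorem~\ref{thm:square}.

\subsection{The case $m\leq n$}

Here the same lemma shows that a change of unknown is invertible.

\begin{theorem}[{\cite[Theorem~8]{satake}}]\label{thm:under}
Let $A$, $B$, $C$ be as in~\eqref{eq:T}. Suppose that $AD=I_m$ for some $D\in\bR^{n\times m}$, and that $S:=B^{\T}D$ has reciprocal free spectrum. Then every $X\in\bR^{n\times m}$ can be written as
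\begin{equation}\label{eq:change}
  X=Y-DY^{\T}B
\end{equation}
for exactly one $Y\in\bR^{n\times m}$, and $X$ solves~\eqref{eq:T} if and only if this $Y$ solves
\begin{equation}\label{eq:under}
  AY-B^{\T}YS^{\T}=C.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $Y-DY^{\T}B=0$, and put $Z:=B^{\T}Y$. Then $Y=DZ^{\T}$, and multiplying on the left by $B^{\T}$ gives $Z=SZ^{\T}$. Lemma~\ref{lem:key} yields $Z=0$, so $Y=0$. The linear map $Y\mapsto Y-DY^{\T}B$ of $\bR^{n\times m}$ into itself is therefore injective, and hence bijective.

If $X$ and $Y$ are related by~\eqref{eq:change}, then $AD=I_m$ and $D^{\T}B=S^{\T}$ give
\[
  AX+X^{\T}B=(AY-Y^{\T}B)+(Y^{\T}B-B^{\T}YS^{\T})=AY-B^{\T}YS^{\T}.
\]
So~\eqref{eq:T} holds if and only if~\eqref{eq:under} does.
\end{proof}

If $A$ has rank $m$, one right inverse is $D=A^{\T}(AA^{\T})^{-1}$, the choice suggested in~\cite{satake}. The spectral assumption must again be checked. For square matrices we recover the second Lyapunov equation of that paper.

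\begin{corollary}[{\cite[Corollary~10]{satake}}]
Under the assumptions of Theorem~\ref{thm:square}, the formulas $Y=A^{-1}V$ and $X=Y-A^{-1}Y^{\T}B$ map the solutions $V\in\bR^{n\times n}$ of $V-SVS^{\T}=C$ bijectively onto the solutions $X$ of~\eqref{eq:T}.
\end{corollary}

\begin{proof}
Take $D=A^{-1}$ in Theorem~\ref{thm:under}, and note that $AY=V$ and $B^{\T}Y=SV$.
\end{proof}

\section{Conclusion}

Both transformations of~\cite{satake} have been proved under their original assumptions. The proofs apply to every $C$, whether~\eqref{eq:T} has no solution, one solution, or infinitely many. Apart from matrix arithmetic, they use two facts about linear operators on a finite-dimensional space: an injective one is surjective, and one on a nonzero complex space has an eigenvector. In particular, they need neither a triangular form nor the Cayley--Hamilton theorem. Table~\ref{tab:compare} shows what has been removed from the original argument.

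\begin{table}[htbp]
\centering
\caption{Ingredients of the proofs of Theorems~\ref{thm:over} and~\ref{thm:under}.}\label{tab:compare}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.22\textwidth}|p{0.38\textwidth}|p{0.29\textwidth}}
\hline
Step & Satake et al.~\cite{satake} & This note\\
\hline\hline
Removing $X^{\T}$ & vec and its inverse, the product rule for $\otimes$, four identities for permutation matrices & one cancellation in each theorem\\
\hline
Using the spectral assumption & eigenvalues of $S\otimes S$ and of $B^{\T}D\otimes DB^{\T}$, from a cited theorem & one eigenvector, in Lemma~\ref{lem:key}\\
\hline
Unequal sizes in Theorem~\ref{thm:under} & $B^{\T}D$ and $DB^{\T}$ share their nonzero eigenvalues & multiplication by $B^{\T}$\\
\hline
\end{tabular}
\end{table}

\begin{thebibliography}{9}

\bibitem{byers}
R.~Byers, D.~Kressner, Structured condition numbers for invariant subspaces, SIAM J. Matrix Anal. Appl. 28 (2006) 326--347.

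\bibitem{kressner}
D.~Kressner, C.~Schr\"oder, D.~S.~Watkins, Implicit QR algorithms for palindromic and even eigenvalue problems, Numer. Algorithms 51 (2009) 209--238.

\bibitem{oozawa}
M.~Oozawa, T.~Sogabe, Y.~Miyatake, S.-L.~Zhang, On a relationship between the T-congruence Sylvester equation and the Lyapunov equation, J. Comput. Appl. Math. 329 (2018) 51--56.

\bibitem{satake}
Y.~Satake, M.~Oozawa, T.~Sogabe, Y.~Miyatake, T.~Kemmochi, S.-L.~Zhang, Relation between the T-congruence Sylvester equation and the generalized Sylvester equation, arXiv:1903.05360 (2019).

\bibitem{chiang}
C.-Y.~Chiang, On the Sylvester-like matrix equation $AX+f(X)B=C$, arXiv:1412.0359 (2014).

\bibitem{zhou}
B.~Zhou, J.~Lam, G.-R.~Duan, Toward solution of matrix equation $X=Af(X)B+C$, Linear Algebra Appl. 435 (2011) 1370--1398; arXiv:1211.0346.

\bibitem{horn}
R.~A.~Horn, C.~R.~Johnson, Matrix Analysis, 2nd ed., Cambridge University Press, Cambridge, 2013.

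\bibitem{sequel}
Y.~Satake, T.~Sogabe, T.~Kemmochi, S.-L.~Zhang, On a transformation of the $*$-congruence Sylvester equation for the least squares optimization, Optim. Methods Softw. 35 (2020).

\end{thebibliography}

\end{document}
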